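# STOCHASTIC EULER'S HEAVY BALL WITH A SHARED ENERGY GENERALIZES WITHOUT EARLY STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Euler's heavy ball (SEHB) multiplies its learning rate by an auxiliary "energy" that every gradient depletes. It was proposed to improve generalization, but its theory has concerned only optimization. We prove that when all coordinates share one energy, the method limits the capacity of the network it trains. Take any smooth classifier with an affine last layer, any $n$ training examples and a sufficiently small step size. With high probability, $T$ steps of cross-entropy training stay within distance $e^{O(\sqrt{\log n})}\log T$ of the initialization. No convexity, homogeneity, large width or separability is assumed, and both factors are necessary. For smooth depth-$L$ networks of any width with small initialization, the generalization gap is therefore at most $n^{-1/2+o(1)}(\log T)^L$, for up to $\exp(n^{\Omega(1)})$ steps. In clipped test loss, all late iterates are asymptotically as good as early-stopped gradient flow. By contrast, the plain heavy ball method and element-wise SEHB can travel distance $\Omega(\sqrt n)$ in polynomially many steps.

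## 1 INTRODUCTION

Stochastic gradient descent (SGD) and the stochastic heavy ball method (SHB) (Polyak, 1964) can drive a large network to fit random labels (Zhang et al., 2017). Their distribution-free generalization bounds must therefore deteriorate with training time (Hardt et al., 2016; Lin et al., 2016). The usual remedies are early stopping and explicit regularization.

Energy methods adjust the learning rate in an unusual way. AEGD (Liu & Tian, 2020) scales each step by a decreasing variable $r$, kept either globally or for each coordinate. SEHB (Anonymous, n.d.), also studied as AEGDM (Liu & Tian, 2022), adds momentum to the element-wise form. The known results are energy stability and convergence bounds involving $1/r_T$. With a constant step size, energy stability bounds the distance travelled only by $O(\sqrt T)$. The SEHB paper reports good test errors and leaves open why its adjustment is effective and why it should generalize better than SHB.

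Existing guarantees for long training need additional structure. Hendrickx & Olshevsky (2024) treat convex losses, with dependence on the dimension. Harel et al. (2025) obtain a time-uniform bound for continuous Langevin dynamics, which injects Gaussian noise. Taheri et al. (2024) bound the gap by the cumulative training loss under a width condition, and stop early on noisy data. Closest in spirit, Chen et al. (2025) bound the gap of gradient flow by accumulated squared per-example gradients. Their non-convex bound carries an extra term of order $\sqrt{T/n}$ for large $T$. Margin theory (Soudry et al., 2018; Lyu & Li, 2020; Cai et al., 2025) shows that weights grow slowly late in training. For networks it requires exact or approximate homogeneity, starts after the data have been separated, and does not bound the weights at that moment.

In this paper we show that the energy acts as an implicit regularizer. Our main theorem bounds the distance travelled by SEHB with a shared energy. It holds from the first step, for the discrete mini-batch algorithm with momentum, and with no assumption on the labels. We deduce that deep networks trained this way generalize over exponentially long runs and match early stopping. For the original element-wise method, the bound holds as long as the last layer retains enough energy. Three examples then separate the method from optimizers that minimize the training loss, show that the form of the bound is sharp, and show that the element-wise condition cannot be dropped.

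## 2 NOTATION AND PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, except that Hessians carry the operator norm. Products of vectors are element-wise. For a positive diagonal matrix $P$, put $\|v\|_P^2=\langle v,Pv\rangle$, restricting $P$ to the coordinates of $v$ when needed. A superscript such as $G^A$ selects coordinates, and $\Delta x_t=x_{t+1}-x_t$.

**Networks and losses.** The data are $(x_j,y_j)_{j\le n}$, with $K\ge2$ classes. A network has parameters $\theta=(A,w)$ and logits
$$h(\theta,x)=A\phi(w,x),\qquad \|\phi(w,x)\|\ge1,$$
where $\phi$ is any map that is $C^2$ in $w$. The inequality is automatic when the last layer has a bias, since one feature is then equal to $1$. The network is *$\beta$-regular* on a set if, at every point of the set and every training input,
$$\|Dh[v]\|\le\beta\|v\|,\qquad \|D^2h[v,v]\|\le\beta^2\|v\|^2 .$$
Let $\ell_j$ be the cross-entropy loss of example $j$, and let $f=\frac1n\sum_j\ell_j$. A batch $B$ consists of $b$ independent uniform indices. Put $f_B=\frac1b\sum_{j\in B}\ell_j$ and $g_B=\sqrt{f_B+c}$, where $c\ge1$. For i.i.d. data, $F=\mathbb E\,\ell$ is the test loss and $F_H=\mathbb E\min(\ell,H)$ is its clipped version.

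**Fully connected networks.** Our statistical corollaries concern depth-$L$ networks with $\|x\|\le1$ and
$$x^{(0)}=(x,1),\qquad x^{(l)}=(\varsigma(W_lx^{(l-1)}),1),\qquad \phi=x^{(L-1)}.\tag{1}$$
The activation is $C^2$, with $\varsigma(0)=0$ and $|\varsigma'|,|\varsigma''|\le1$. An example is $\tanh$.

## 3 ALGORITHM AND GENERALIZATION ANALYSIS

### 3.1 ALGORITHM

Partition the coordinates into blocks, and let $[i]$ denote the block containing $i$. The schedules below are fixed in advance.

**Algorithm 1** SEHB with block energies

> **Input:** $\theta_1$, step sizes $\eta=\eta_1\ge\eta_2\ge\dots>0$, momenta $\gamma_t\in[0,\gamma]$ with $\gamma<1$
>
> Set $v_1=0$ and $r_{1,i}=r_0:=\sqrt{f(\theta_1)+c}$. For $t=1,2,\dots$:
> 1. Draw a fresh batch $B_t$ and set $G_t=\nabla g_{B_t}(\theta_t)$.
> 2. $r_{t+1,i}=r_{t,i}/(1+2\eta_t\|G_t^{[i]}\|^2)$.
> 3. $v_{t+1}=\gamma_tv_t+G_t$.
> 4. $\theta_{t+1}=\theta_t-2\eta_tr_{t+1}v_{t+1}$.

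Singleton blocks give the original *element-wise SEHB*. A single block gives *global SEHB*, whose shared energy is that of global AEGD.

To treat all partitions together, let $I$ be the union of the blocks that meet the last layer $A$, and define
$$\bar r_1=r_0,\qquad \bar r_{t+1}=\frac{\bar r_t}{1+2\eta_t\|G_t^I\|^2},\qquad \Lambda_t=\max_{s\le t}\max_i\frac{r_{s,i}}{\bar r_s}.$$
For global SEHB, $\Lambda_t=1$ at all times. For element-wise SEHB, $\Lambda_t\le\prod_{i\in A}(r_0/r_{t,i})$.

### 3.2 GENERALIZATION ANALYSIS

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Fix any network, any training set, $T\ge1$, $\Lambda\ge1$ and $\delta\in(0,1)$. Put*
$$R=\frac{b^4r_0^2}{(1-\gamma)^2}+\|A_1\|+\log K,\qquad D=C_0\Lambda^2R\;e^{\sqrt{2\log(nbr_0^2)}}\;\log(2T).\tag{2}$$
*Let $\beta\ge D$ be such that the network is $\beta$-regular on $\{\|\theta-\theta_1\|\le D+1\}$, and let $\eta\le\delta^4\beta^{-6}$. Then, with probability at least $1-\delta$,*
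$$\|\theta_t-\theta_1\|\le D\quad\text{for every }t\le T\text{ with }\Lambda_t\le\Lambda .$$
*For global SEHB this holds for every $t\le T$, with $\Lambda=1$.*

The radius does not depend on the architecture or on the number of parameters. Smoothness enters only through the step size. Any capacity bound for this ball now becomes a generalization bound for the whole run.

We make this explicit for the networks (1) and i.i.d. data. Fix $L,K,b,\gamma$, a number $a>0$ and $0<\kappa<1/(2L)$. Let $n\to\infty$ with
$$c+\|\theta_1\|=n^{o(1)},\qquad \log(2T)\le n^\kappa,\qquad \eta\le n^{-a}(\log 2T)^{-6L}.\tag{3}$$
The widths, the input dimension and the data distribution may vary arbitrarily with $n$.

**Corollary 1.** *Under (3), with probability tending to one, global SEHB satisfies*
$$\max_{t\le T}|F(\theta_t)-f(\theta_t)|\le n^{-1/2+o(1)}(\log 2T)^L=o(1).$$

An algorithm that never moves also has a small gap. The next result shows that global SEHB learns what early-stopped gradient flow learns, and then keeps it.

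**Theorem 2.** *Assume (3), $c\to\infty$ and $\|\theta_1\|=O(1)$. Let $\vartheta'=-\nabla f(\vartheta)$ with $\vartheta(0)=\theta_1$. Fix any $\tau,H>0$. With probability tending to one, global SEHB satisfies*
$$F_H(\theta_t)\le f(\vartheta(\tau))+o(1)=F(\vartheta(\tau))+o(1)$$
*simultaneously for all $t\le T$ with $\sum_{s<t}\eta_s\ge2\tau$.*

**Remark.** For global SEHB, none of these results assumes a lower bound on the energy. Nor is Theorem 1 simply a statement that the energy runs out: in Section 4.2 it stays positive and the weights diverge.

The difficulty is that an example with small residual $q$ moves the weights in proportion to $q$, but costs energy in proportion to $q^2$. Motion can thus be arbitrarily cheap. Our proof rests on a dichotomy. When the last layer has size $\rho$, either a step consumes substantial energy, or the loss-weighted margin is at least of order $\log\rho$. Steps of the second kind force the loss down to about $e^{-\frac12\log^2\rho}$. So the loss reaches $1/n$ by the time $\rho\approx e^{\sqrt{2\log n}}$. From then on every example has a large margin and growth is logarithmic in time.

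## 4 EXAMPLES

All examples have $K=2$, fixed features, $\theta_1=0$ and a constant step size.

### 4.1 SEPARATION FROM LOSS MINIMIZERS

Take $L=1$ and let $x$ be uniform on $\{e_1,\dots,e_n\}$. Independently of $x$, let the label be $1$ with probability $3/4$. The Bayes error is $1/4$.

With high probability, a fraction $1/(4e)+o(1)$ of the inputs occur exactly once and with the minority label. Each input has its own weights, so predicting the majority label on such an input adds at least $(\log2)/n$ to $f-\inf f$. Hence every $\theta$ with $f(\theta)=\inf f+o(1)$ has test error at least $\frac14+\frac1{8e}-o(1)$. This applies to any optimizer that solves this convex training problem.

Now let $\theta^*$ use only the bias and output the true probabilities, whose entropy is $h_0<\log2$. Convexity gives
$$f(\vartheta(\tau))\le f(\theta^*)+\frac{\|\theta^*\|^2}{2\tau}=h_0+O(1/\tau)+o(1).$$
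At each input, the expected loss clipped at $H=3$ is at least $h_0$, and it is at least $\log2$ if the minority label is predicted. By Theorem 2, for any $\tau_n\to\infty$, global SEHB therefore has test error $\frac14+o(1)$ at all times $\tau_n/\eta\le t\le T$.

### 4.2 SHARPNESS OF THE RADIUS

**Theorem 3.** *Let $c$ be a large absolute constant, $b=1$ and $\gamma=0$. For each integer $J\ge1$ there is a training set with $n\le3\cdot8^{J^2}$ and $\|\phi\|\le\sqrt2$ such that, for all $\eta\le c^{-2}$ and $T\ge(n/\eta)^4$, global SEHB satisfies*
$$\|\theta_T\|\ge\tfrac13\,2^J\log T$$
*with probability at least $1/2$.*

Since $2^J=e^{\Omega(\sqrt{\log n})}$, the dependence of (2) on $n$ and $T$ is optimal up to the constant in the exponent.

### 4.3 MEMORIZATION WITHOUT A SHARED ENERGY

Take $\phi(x_j)=e_j$, arbitrary labels, $b=1$ and $\eta\le1$, and run element-wise SEHB. The gradients in each coordinate have a fixed sign, so the margin $m_j$ never decreases. Put $\chi=(1-e^{-\ell_j})/(2\sqrt{\ell_j+c})\le\frac12$.

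A visit to example $j$ raises $m_j$ by at least $4\eta r\chi$, where $r$ is the updated energy of its two weights. It lowers that energy by $2\eta r\chi^2\le\Delta m_j/4$. While $m_j\le1$, we thus have $r\ge r_0/2$, and each visit raises $m_j$ by at least $\eta/4$. The last statement also holds for SHB.

Once every example has been drawn $5/\eta$ times, all margins are at least $1$ and $\|\theta_t\|\ge\sqrt{n/2}$. With high probability this takes $O(n\log n/\eta)$ steps. So the condition on $\Lambda_t$ in Theorem 1 cannot be removed.

## 5 CONCLUSION

A single shared energy confines any smooth classifier to a ball whose radius is subpolynomial in the sample size and logarithmic in the training time. This gives a provable generalization advantage over SHB, and it identifies sharing the energy as what makes the advantage hold on every data set.

Several limitations remain. The proof needs smoothness and per-example losses, so it does not cover ReLU or batch normalization. Corollary 1 assumes an initialization of small Euclidean norm, although Theorem 1 does not. The constants and the step size restriction are conservative, and we do not claim that they explain the CIFAR-10 results reported for element-wise SEHB.

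## REFERENCES

Anonymous. A new variant of stochastic heavy ball optimization method for deep learning. Manuscript under double-blind review, n.d.

Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. arXiv:2502.16075, 2025.

Y. Chen, Z. Wang, W. Huang, A. Han, T. Suzuki, and A. Mazumdar. Generalization bound of gradient flow through training trajectory and data-dependent kernel. arXiv:2506.11357, 2025.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *ECC*, 2015.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. arXiv:2505.19087, 2025.

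J. Hendrickx and A. Olshevsky. Convex SGD: Generalization without early stopping. arXiv:2401.04067, 2024.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Lin, R. Camoriano, and L. Rosasco. Generalization properties and implicit regularization for multiple passes SGM. In *ICML*, 2016.

H. Liu and X. Tian. AEGD: Adaptive gradient descent with energy. arXiv:2010.05109, 2020.

H. Liu and X. Tian. An adaptive gradient method with energy and momentum. arXiv:2203.12191, 2022.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

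H. Taheri, C. Thrampoulidis, and A. Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. arXiv:2410.10024, 2024.

G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. In *NeurIPS*, 2022.

C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. In *ICLR*, 2017.

## APPENDIX

## A PROOF OF THEOREM 1

Write $\Gamma=1/(1-\gamma)$, $G_B=\nabla g_B$ and $\psi_B=g_B-\sqrt c$. Then
$$\frac{f_B}{2g_B}\le\psi_B\le\min\Big\{\frac{f_B}{g_B},\frac{f_B}{2\sqrt c}\Big\}.\tag{4}$$
Define four functions of $\theta$:
$$\Psi=\mathbb E_B\psi_B>0,\qquad u=-\log\Psi,\qquad \mu=\langle A,\nabla_Au\rangle,\qquad \mathcal E=\mathbb E_B\|G_B^A\|^2 .$$
Here $\mu$ is the loss-weighted margin, and $\mathcal E$ measures the rate at which the last layer consumes energy.

For one example with softmax vector $p$, put $q=1-p_y=1-e^{-\ell}$. Then
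$$\tfrac12\min(\ell,1)\le q\le\min(\ell,1),\qquad q\le\|p-e_y\|\le\sqrt2q,\qquad \|\nabla_A\ell\|=\|p-e_y\|\,\|\phi\|.\tag{5}$$

**LEMMA 1.** *We have*
$$\mathbb E_B\frac{\sum_{j\in B}\|\nabla_A\ell_j\|^2}{f_B+c}\le4b^2\mathcal E.\tag{6}$$
*Wherever the network is $\beta$-regular,*
$$\|G_B\|\le\beta,\qquad \mathbb E_B\|G_B\|^2\le b\beta^2\mathcal E,\qquad \|\nabla u\|\le2\beta,\qquad \|\nabla^2u\|\le10\beta^2 .$$

*Proof.* Expand $4b^2\mathcal E=\mathbb E\big[\|\sum_{j\in B}\nabla_A\ell_j\|^2/(f_B+c)\big]$. By independence, each cross term equals
$$\int_0^\infty e^{-sc}\,\big\|\mathbb E_j[e^{-s\ell_j/b}\nabla_A\ell_j]\big\|^2\,\big(\mathbb E_je^{-s\ell_j/b}\big)^{b-2}\,ds\ge0 .$$
This proves (6). Next, $\|\nabla\ell\|\le\beta\|p-e_y\|\le\beta\|\nabla_A\ell\|$, so Cauchy–Schwarz and (6) give the bound on $\mathbb E_B\|G_B\|^2$.

We also have
$$\nabla^2\ell[v,v]=\operatorname{Var}_p(Dh[v])+\langle p-e_y,D^2h[v,v]\rangle,$$
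and $\operatorname{Var}_p(z)\le\sum_{k\ne y}p_k(z_k-z_y)^2\le2q\|z\|^2$. Thus $\|\nabla f_B\|\le2\beta\min(f_B,1)$ and $\|\nabla^2f_B\|\le4\beta^2f_B$. By (4), $\|G_B\|\le\min(\beta,2\beta\psi_B)$ and $\|\nabla^2g_B\|\le6\beta^2\psi_B$. Averaging over $B$ and differentiating $-\log\Psi$ gives the remaining bounds. □

**LEMMA 2.** *Let $M\ge0$.*

*(i) If $\ell_j\le e^{-M-3}$ for all $j$, then $\mu\ge M+2$.*

*(ii) If $\mu<M+1$ and $\rho\ge\max\{\|A\|,ce^M,\log K\}$, then $\Psi\le456\,b^2(M+3)\rho^{3/2}\mathcal E$.*

*Proof.* Since $h$ is linear in $A$,
$$-\langle A,\nabla_A\ell\rangle=\sum_kp_k\log\frac{p_y}{p_k}\ge\max\Big\{-\ell,\ q\log\frac{1-q}q\Big\}.\tag{7}$$
Put $\epsilon=e^{-M-3}$. Call a batch *easy* if all its losses are at most $\epsilon$, and *hard* otherwise.

For $\ell\le\epsilon$ we have $q\ge(1-\epsilon)\ell$ and $\log\frac{1-q}q\ge M+3-\epsilon$. For an easy batch, (4) also gives $f_B/(2g_B)\ge(1-\epsilon)\psi_B$. Hence
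$$-\langle A,G_B^A\rangle\ge(M+3)(1-\epsilon)^3\psi_B\ge(M+2)\psi_B,$$
which proves (i). For a hard batch, (4) and (7) give $-\langle A,G_B^A\rangle\ge-\psi_B$. Averaging,
$$\mu\Psi\ge(M+2)\Psi-(M+3)\,\mathbb E[\psi_B;\text{hard}].$$
So $\mu<M+1$ implies $\Psi\le(M+3)\,\mathbb E[\psi_B;\text{hard}]$.

Let $\ell>\epsilon$ be the largest loss in a hard batch. If $\ell\le1$, then (5) gives
$$\ell\sqrt{\ell+c}\le\sqrt{2c}\,\ell^2/\epsilon\le4\sqrt2e^3\rho\,\|\nabla_A\ell\|^2 .$$
If $\ell>1$, then $q\ge\frac12$ and $\ell\le\log K+2\|A\|\|\phi\|\le3\rho\|\phi\|$, so
$$\ell\sqrt{\ell+c}\le6\rho^{3/2}\|\phi\|^2\le24\rho^{3/2}\|\nabla_A\ell\|^2 .$$
In both cases
$$\psi_B\le\frac{f_B\sqrt{f_B+c}}{f_B+c}\le114\rho^{3/2}\,\frac{\sum_{j\in B}\|\nabla_A\ell_j\|^2}{f_B+c},$$
and (6) proves (ii). □

We next show that sampling, momentum and discretization cause only a small error over the entire run. Let $N$ be the first $t$ such that $t=T$, or $\|\theta_t-\theta_1\|>D$, or $\Lambda_t>\Lambda$. Define $\bar\eta_T=\eta_T$ and $\bar\eta_t=\eta_t+\gamma_{t+1}\bar\eta_{t+1}$, so that $\eta_t\le\bar\eta_t\le\Gamma\eta_t$. Put
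$$\alpha_t=2\bar\eta_t\bar r_t,\qquad P_t=\operatorname{diag}(r_t)/\bar r_t,\qquad \sigma_t=\alpha_t\Psi(\theta_t),\qquad \mu_t=\mu(\theta_t),$$
$$U_t=\sum_{s<t}\sigma_s\|\nabla u(\theta_s)\|_{P_s}^2 .$$
These quantities, and the event $\{t<N\}$, are determined before $B_t$ is drawn. For $t<N$, all entries of $P_t$ are at most $\Lambda$. The entries belonging to $A$ start at $1$ and never decrease, because their blocks lie in $I$.

**LEMMA 3.** *With probability at least $1-\delta$, the following hold for all $t\le N$:*

(a) $\big\|\theta_t-\theta_1+\sum_{s<t}\alpha_sP_s\nabla\Psi(\theta_s)\big\|\le\delta$;

(b) $|u(\theta_t)-u(\theta_1)-U_t|\le\delta$;

(c) $\|A_t\|_{P_t^{-1}}^2\le\|A_1\|^2+2\sum_{s<t}\sigma_s\mu_s+\delta$;

(d) $\sum_{s<t}\alpha_s\mathcal E(\theta_s)\le2\Gamma r_0+\delta$.

*Proof.* Sums run over $t<N$, and implied constants are absolute. Let $a_t=\eta_t\bar r_t$, which is nonincreasing. Since $2\eta_t\|G_t\|^2\le1$, we have $\bar r_t-\bar r_{t+1}\ge a_t\|G_t^I\|^2$. Telescoping as in Liu & Tian (2022), and then using Lemma 1,
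$$\sum a_t\|G_t^A\|^2\le r_0,\qquad \mathbb E\sum a_t\|G_t\|^2\le b\beta^2r_0.\tag{8}$$

Set $\omega_t=2\Lambda\Gamma a_t(\|v_t\|+\|G_t\|)$. As $\|v_t\|\le\Gamma\beta$, we have $\omega_t\le\eta\beta^2\le\frac12$. Moreover $a_t\|v_t\|\le\sum_{s<t}\gamma^{t-1-s}a_s\|G_s\|$. Young's convolution inequality and (8) give
$$\mathbb E\sum\omega_t^2\le\nu:=16b\Lambda^2\Gamma^4r_0^2\beta^2\eta .$$
By (2) and the step size condition, $\beta\sqrt\nu\le6\delta^2/C_0$.

We use a variant of the standard auxiliary sequence for the heavy ball method (Ghadimi et al., 2015), namely $z_t=\theta_t-2\gamma_t\bar\eta_tr_tv_t$. Substituting the updates gives
$$\Delta z_t=-\alpha_tP_tG_t+\xi_t,\qquad \xi_t=2\bar\eta_t(r_t-r_{t+1})v_{t+1}.\tag{9}$$
Each of $\Delta\theta_t$, $z_t-\theta_t$, $z_{t+1}-\theta_{t+1}$, $\alpha_tG_t$, $\alpha_tP_tG_t$ and $\xi_t$ has norm at most $\omega_t$. So all the points involved lie in the ball where the network is regular. Also $\|\xi_t\|\le4\Lambda\Gamma^2\beta\eta\,a_t\|G_t\|^2$, and hence $\mathbb E\sum\|\xi_t\|\le\beta\nu$.

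Taylor's formula and Lemma 1 give
$$u(z_{t+1})-u(z_t)=-\alpha_t\langle\nabla u(\theta_t),P_tG_t\rangle+O(\beta^2\omega_t^2+\beta\|\xi_t\|).\tag{10}$$
The monotonicity of $P_t$ on $A$, together with $\|z_t^A\|\le3D\le3\beta$, gives
$$\|z_{t+1}^A\|_{P_{t+1}^{-1}}^2\le\|z_{t+1}^A\|_{P_t^{-1}}^2=\|z_t^A\|_{P_t^{-1}}^2-2\alpha_t\langle A_t,G_t^A\rangle+O(\omega_t^2+\beta\|\xi_t\|).\tag{11}$$

The main terms of (9), (10) and (11) have conditional means $-\alpha_tP_t\nabla\Psi(\theta_t)$, $\Delta U_t$ and $2\sigma_t\mu_t$. For (d), use $\alpha_t\|G_t^A\|^2$. Its conditional mean is $\alpha_t\mathcal E(\theta_t)$, and its sum is at most $2\Gamma r_0$ by (8).

All four terms have size $O(\beta\omega_t)$. By Doob's $L^2$ inequality, the largest deviation of their partial sums from the sums of their conditional means has expectation $O(\beta\sqrt\nu)$. The remainders contribute $O(\beta^2\nu)$ in expectation. Replacing $z_t$ by $\theta_t$ costs $O(\beta\max_t\omega_t)$, whose expectation is $O(\beta\sqrt\nu)$.

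Thus the largest error in each of (a)–(d) has expectation $O(\delta^2/C_0)$. For large $C_0$, Markov's inequality finishes the proof. □

We now work on the event of Lemma 3, and the rest of the argument is deterministic. Define
$$\rho_1=10^8\Lambda^{3/2}R,\qquad \rho_{t+1}^2=\rho_t^2+2\sigma_t\max(\mu_t,0),\qquad M_t=\log(\rho_t/\rho_1).$$
By (c), $\|A_t\|_{P_t^{-1}}\le\rho_t$. Cauchy–Schwarz and $\log(1+x)\le x$ give, for $t<N$,
$$\sigma_t\mu_t^2\le\rho_t^2\,\Delta U_t,\qquad \Delta M_t\le\sigma_t\max(\mu_t,0)/\rho_t^2.\tag{12}$$
The first inequality and its use in Step 4 follow the margin argument of Lyu & Li (2020), applied here to the last layer alone.

*Step 1: $U_t$ grows logarithmically.* Jensen's inequality gives $\Psi(\theta_1)\le r_0$, so (b) yields
$$\Psi(\theta_t)\le r_0e^{1-U_t}.\tag{13}$$
Therefore $\Delta U_t\le8e\Gamma\Lambda r_0^2\beta^2\eta\,e^{-U_t}\le e^{-U_t}\le1$. It follows that $e^{U_{t+1}}\le e^{U_t}+2$, so $U_t\le\log(2t)$.

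*Step 2: the energy pays for steps with small margin.* Call $t<N$ *costly* if $\mu_t<M_t+1$. At such a step, Lemma 2(ii) applies with $M=M_t$ and $\rho=\sqrt\Lambda\rho_t$. Using $(M+1)(M+3)e^{-M/2}\le6$ and (d),
$$\sum_{t\text{ costly}}\frac{\sigma_t(M_t+1)}{\rho_t^2}\le\frac{456\cdot6\,b^2\Lambda^{3/4}}{\sqrt{\rho_1}}\cdot3\Gamma r_0\le1.\tag{14}$$
By (12), costly steps increase $M_t$ by at most $1$ in total.

*Step 3: the loss pays for the other steps.* At any other step, (12) gives $(M_t+1)\Delta M_t\le\Delta U_t\le1$. Let $M_t'$ be the total increase of $M$ over such steps before time $t$. Then
$$(M'_{t+1})^2-(M'_t)^2\le2(M_t+1)\Delta M'_t\le2\Delta U_t .$$
Since $M_t\le M_t'+1$, we obtain
$$\rho_t\le\rho_1e^{1+\sqrt{2U_t}}.\tag{15}$$
Put $\lambda=\log(23nbr_0^2)$ and $Z=\rho_1e^{1+\sqrt{2\lambda+6}}$. Let $t_0$ be the first $t\le N$ with $U_t\ge\lambda+2$, or $N$ if there is none. Then $U_{t_0}\le\lambda+3$, so $\rho_{t_0}\le Z$.

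Costly steps contribute at most $Z^2$ to $\sum_{t<t_0}\sigma_t$, by (14). The other steps have $\sigma_t\le\sigma_t\mu_t=(\rho_{t+1}^2-\rho_t^2)/2$. Hence
$$\sum_{t<t_0}\sigma_t\le\tfrac32Z^2.\tag{16}$$

*Step 4: after $t_0$, every margin is large.* A batch contains example $j$ with probability at least $1/n$, so
$$\Psi\ge\frac{\sqrt{\ell_j/b+c}-\sqrt c}n\ge\frac{\min(\ell_j,1)}{3nb\sqrt c}.$$
For $t_0\le t<N$, this and (13) give $\ell_j(\theta_t)\le e^{\lambda-1-U_t}$ for all $j$. Lemma 2(i) then gives $\mu_t\ge U_t-\lambda$. By (12),
$$\frac{\rho_{t+1}}{\rho_t}\le1+\frac{\sigma_t\mu_t}{\rho_t^2}\le1+\frac{\Delta U_t}{\mu_t}\le\frac{U_{t+1}-\lambda}{U_t-\lambda}.$$
Thus $\rho_t\le Z(U_t-\lambda)/2\le Z\mu_t/2$. Using (12) once more, $\sigma_t\le Z^2\Delta U_t/4$.

*Step 5: the distance travelled by all layers.* By (16) and Step 4, $\sum_{s<t}\sigma_s\le Z^2(\frac32+\frac14U_t)$. Since $-\alpha_s\nabla\Psi(\theta_s)=\sigma_s\nabla u(\theta_s)$, part (a), Cauchy–Schwarz and Step 1 give, for all $t\le N$,
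$$\|\theta_t-\theta_1\|\le1+\Big(\Lambda U_t\sum_{s<t}\sigma_s\Big)^{1/2}\le1+2\sqrt\Lambda\,Z\log(2T)\le D,$$
provided $C_0$ is large. So $N=T$ or $\Lambda_N>\Lambda$. In either case, every $t\le T$ with $\Lambda_t\le\Lambda$ satisfies $t\le N$. This proves Theorem 1. □

## B PROOFS OF COROLLARY 1 AND THEOREM 2

In this section, constants $C$ may depend on $L$ and $K$. On the ball $\|\theta\|\le Q$ with $Q\ge1$, induction over the layers in (1) gives
$$\|x^{(l)}\|\le CQ^l,\qquad \|Dx^{(l)}[v]\|\le CQ^{l-1}\|v\|,\qquad \|D^2x^{(l)}[v,v]\|\le CQ^{2l-2}\|v\|^2 .$$
So the network is $CQ^L$-regular on this ball.

The next lemma is a norm-based bound of a standard kind. Its proof adapts ideas of Golowich et al. (2018) and Vardi et al. (2022).

**LEMMA 4.** *For either of the losses $\ell$ and $\min(\ell,H)$, with probability at least $1-1/n$, the training and test averages differ by at most $CQ^L\sqrt{\log(2nQ)/n}$ throughout $\|\theta\|\le Q$.*

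*Proof.* Let $\epsilon_j$ be independent random signs, and put $\mathcal R_l=\mathbb E\sup_\theta\|\sum_j\epsilon_jx_j^{(l)}\|$. Then $\mathcal R_0\le\sqrt{2n}$. For $0<s\le Q$, put $\varsigma_s(z)=\varsigma(sz)/s$ and
$$Y_s=\sup_{\theta,\ \|v\|=1}\Big|\sum_j\epsilon_j\varsigma_s(\langle v,x_j^{(l-1)}\rangle)\Big|.$$
Factoring out the row norms of $W_l$ gives $\mathcal R_l\le\sqrt n+Q\,\mathbb E\sup_sY_s$.

Composition with a 1-Lipschitz map vanishing at zero increases an absolute Rademacher average by at most a factor $2$ (Ledoux & Talagrand, 1991, Theorem 4.12). Hence $\mathbb EY_s\le2\mathcal R_{l-1}$.

Let $X=CQ^{l-1}$ bound $\|x^{(l-1)}\|$. Changing one sign changes $Y_s$ by at most $2X$. Also $|\partial_s\varsigma_s(z)|\le z^2/2$, so $Y_s$ is $nX^2$-Lipschitz in $s$. The bounded differences inequality on a grid of spacing $1/(nX)$ gives
$$\mathbb E\sup_sY_s\le2\mathcal R_{l-1}+CX\sqrt{n\log(2nQ)}.$$
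By induction, $\mathcal R_{L-1}\le CQ^{L-1}\sqrt{n\log(2nQ)}$.

Both losses are $2$-Lipschitz in the logits and bounded by $CQ^L$. For $2$-Lipschitz maps $\varphi_j$, Maurer (2016) gives
$$\mathbb E\sup_\theta\sum_j\epsilon_j\varphi_j(h(\theta,x_j))\le2\sqrt2\,\mathbb E\sup_\theta\sum_{j,k}\epsilon_{jk}h_k(\theta,x_j).$$
The right side is at most $2\sqrt2KQ\mathcal R_{L-1}$. Symmetrization and bounded differences finish the proof. □

*Proof of Corollary 1.* Under (3), $r_0=n^{o(1)}$ uniformly over samples. So $\|\theta_1\|+D+1\le Q$ for a deterministic $Q=n^{o(1)}\log(2T)$. For large $n$, Theorem 1 applies with $\Lambda=1$, $\beta=CQ^L$ and $\delta=n^{-a/5}$. Now apply Lemma 4. □

*Proof of Theorem 2.* Keep these parameters and work on the events of Lemmas 3 and 4. Then $P_t$ is the identity and $N=T$. Constants may now depend on all the fixed quantities.

Up to time $\tau+1$, the flow stays within $\sqrt{(\tau+1)f(\theta_1)}$ of $\theta_1$. Let $\mathcal K$ be the ball around $\theta_1$ whose radius is larger by one. On $\mathcal K$, the losses and their first two derivatives are $O(1)$. Consequently
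$$2\sqrt c\,\nabla\Psi=\nabla f+O(1/c),\qquad \|G_B\|^2=O(1/c).$$
Set $\tau_t=\sum_{s<t}\alpha_s/(2\sqrt c)$, whose increments are $O(\eta)$. Let $t_1$ be the first $t$ with $\tau_t\ge\tau$, or $\theta_t\notin\mathcal K$, or $t=T$. By Lemma 3(a), for $t\le t_1$,
$$\theta_t=\theta_1-\sum_{s<t}\Delta\tau_s\nabla f(\theta_s)+O(\delta+1/c).$$
The points $\vartheta(\tau_t)$ satisfy the same relation with error $O(\eta)$. The discrete Grönwall inequality gives $\|\theta_t-\vartheta(\tau_t)\|=o(1)$ for $t\le t_1$. In particular, $\theta_{t_1}\in\mathcal K$.

On this interval,
$$r_0-\bar r_t\le\sum_{s<t}\alpha_s\|G_s\|^2=O(c^{-1/2}).$$
Thus $\bar r_t\ge\sqrt c/2$ and $\tau_t\ge\frac12\sum_{s<t}\eta_s$. For any $t$ as in the theorem, it follows that $t\ge t_1$ and $\tau_{t_1}=\tau+o(1)$. By Lemma 3(b) and (4),
$$2\sqrt c\,\Psi(\theta_t)\le e^{2\delta}\,2\sqrt c\,\Psi(\theta_{t_1})\le e^{2\delta}f(\theta_{t_1})=f(\vartheta(\tau))+o(1).$$

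Finally, $x\mapsto2\sqrt c(\sqrt{x+c}-\sqrt c)$ is increasing, concave and at least $x-x^2/(4c)$. Therefore
$$\frac1n\sum_j\min(\ell_j,H)\le2\sqrt c\,\Psi+\frac{H^2}{4c}.$$
Apply Lemma 4 at $\theta_t$ and at $\vartheta(\tau)$. □

## C PROOF OF THEOREM 3

For each level $k=0,\dots,J$ and each label $y=\pm1$, take $8^{J(J-k)}$ copies of an example with features $\phi=(y2^{-k},1)$. Then $4^J\le n\le3\cdot8^{J^2}$, and the level frequencies satisfy $\pi_k=8^{-J}\pi_{k-1}$. Constants $C$ below are absolute and independent of $c$.

Let $(a_t,\zeta_t)$ be the difference of the two rows of $A_t$. An example has margin $2^{-k}a_t+y\zeta_t$. With $\chi=q/(2\sqrt{\ell+c})$ for the sampled example,
$$\Delta a_t=4\eta r_{t+1}\chi2^{-k},\qquad \Delta\zeta_t=4\eta r_{t+1}\chi y,\qquad r_t-r_{t+1}=4\eta r_{t+1}\chi^2\|\phi\|^2 .$$
In particular, $0\le\Delta a_t\le1$ and $r_{t+1}\ge r_t/2$. Let $N$ now be the first time that $|\zeta_t|>1$.

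*The bias stays bounded.* Before $N$, all margins are at least $-1$. On that range, for $c\ge2$, the quantity $r_{t+1}\chi=r_t\chi/(1+4\eta\chi^2\|\phi\|^2)$ decreases with the margin. Pairing the two labels at each level gives $\mathbb E_t[\zeta_t\Delta\zeta_t]\le0$, where $\mathbb E_t$ conditions on the past. Since $\sum_t(\Delta\zeta_t)^2\le4\eta r_0^2$, optional stopping gives
$$\mathbb P(N<\infty)\le4\eta r_0^2\le8/c .$$

*The energy survives.* Before $N$, $\chi$ is within a constant factor of $c^{-1/2}e^{-2^{-k}a_t}$. Put $S(a)=\sum_k\pi_k2^{-k}e^{-2^{-k}a}$. We claim that
$$\sum_k\pi_ke^{-2^{1-k}a}\le\varphi(a)S(a),\qquad \varphi(a)=e^{-a}+2^J\min\{8^{-J},e^{-2^{-J}a}\}.$$
The term $k=0$ is at most $e^{-a}S(a)$. For the other terms, shifting $k$ by one gives the first entry of the minimum, and $2^{-k}\ge2^{-J}$ gives the second. Hence
$$\mathbb E_t[r_t-r_{t+1}]\le Cc^{-1/2}\varphi(a_t)\,\mathbb E_t\Delta a_t .$$
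The function $\varphi$ is nonincreasing, with $\varphi(0)\le2$ and
$$\int_0^\infty\varphi=1+2^{-J}(1+J\log8)\le3 .$$
So $\sum_t\varphi(a_t)\Delta a_t\le5$ on every path. The expected energy spent before $N$ is therefore at most $Cc^{-1/2}$. By Markov's inequality, with probability at least $1-C/c$ we have $N=\infty$ and $r_t\ge r_0/2$ for all $t$.

*The weights grow.* On this event, each draw of level $J$ increases $e^{2^{-J}a_t}$ by at least $\eta4^{-J}/C$. That level has frequency $2/n$. By Chebyshev's inequality, it is drawn at least $T/n$ times before time $T$ with probability at least $0.9$. For large $c$, with probability at least $1/2$, we thus have
$$e^{2^{-J}a_T}\ge\frac{\eta T}{Cn^2}\ge\sqrt T .$$
Therefore $\|\theta_T\|\ge a_T/\sqrt2\ge\frac13\,2^J\log T$. □
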